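# Tight Variational Bounds for Multinomial Logit Gaussian Processes with Any Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal likelihood of a Gaussian process classifier with $n$ data and $C$ classes is an integral over $nC$ latent values, and it is usually replaced by a variational lower bound. We ask how tight such a bound can be for all kernels and all labels at once. We first show that the logarithm of the best Gaussian bound is off by a worst-case factor of order $\Lambda/\log\Lambda$, where $\Lambda$ is the logarithm of the product of $n$, $C$ and the prior scale. We then remove this factor. Our main result is that, for every $\varepsilon>0$, the negative log marginal likelihood is within a factor $1\pm O(\varepsilon)$ of the value of one random convex program. The program finds the posterior mode of coupled replicas of the model. The number of replicas is a large function of $\varepsilon$ times the logarithm of the total prior variance, and it has no other dependence on the problem. A simpler construction gives a concave bound that has one vector as its variational parameter and is always within a factor of 12. It yields a two-sided formula, with universal constants, for the logarithm of every centred Gaussian orthant probability.

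**Keywords:** Gaussian process, multinomial logistic, marginal likelihood, variational approximation, orthant probability

## 1. Introduction

A Gaussian process classifier is selected by its marginal likelihood $p(\mathbf y)$. This integral has no closed form, so model learning relies on an approximation. The approximation is maximized over kernels, and it therefore has to be accurate for every kernel that the search may visit.

Chai (2012) has developed a Gaussian variational bound for the multinomial logit model and has found it to be within one nat of sampling estimates on four data sets. He has also found that the gap widens with the prior variance, and that the Gaussian form of the approximate posterior is the main cause. Nickisch and Rasmussen (2008) report a similar effect for two classes. These experiments leave two questions. How loose can the Gaussian bound be? Is there a bound, still obtained by convex optimization, that is tight for every kernel?

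This paper answers both questions for the relative error in $\log p(\mathbf y)$. For the first, we determine the worst-case ratio of the Gaussian bound up to a constant (Theorem 1). The ratio grows slowly, but it is unbounded.

For the second, we split the prior into independent Gaussian increments of geometrically decreasing variance. Each scale gives a posterior mode problem with a randomly displaced prior mean. The values of these problems add up to a lower bound on $\log p(\mathbf y)$ that is always within a factor of 12 (Theorem 5).

Our main result couples neighbouring scales on a tree and brings the factor arbitrarily close to one (Theorem 8). The size of the tree depends only on the accuracy. Hence, to any fixed relative accuracy in the logarithm, integrating over the latent values reduces to optimizing over logarithmically many copies of them. We assume nothing about the spectrum of the kernel, the source of the labels or the closeness of the posterior to a Gaussian.

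### 1.1 Overview

Section 2 gives the model and the worst case of the Gaussian bound. Section 3 derives the bound with factor 12 and applies it to orthant probabilities. Section 4 states the main theorem. Section 5 considers computation, Section 6 discusses related work, and Section 7 concludes. The appendices contain the standard results that we use and the longer proofs.

### 1.2 Notation

The Euclidean norm is $|\cdot|$, and $\gamma=\mathcal N(0,I)$. The letter $\xi$, with or without indices, denotes independent draws from $\gamma$. A sequence $h_0,h_1,\dots$ is *adapted* if each $h_t$ is a function of $\xi_0,\dots,\xi_{t-1}$ and of auxiliary randomness that is independent of all the $\xi_t$. The Moreau envelope of a function $\phi$ is

$$(M_\lambda\phi)(x)=\min_h\Big\{\frac{|h|^2}{2\lambda}+\phi(x+h)\Big\}.$$

## 2. Model and the Gaussian Bound

We write the model in whitened coordinates and isolate the properties of the likelihood that we need. We then give the worst case of the usual bound.

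### 2.1 Model

There are $n\ge1$ data and $C\ge2$ classes, and datum $i$ is in class $c_i$. The latent values $\mathbf f=(f_i^c)$ have prior $\mathcal N(0,K)$, where $K$ is any positive semi-definite matrix. Its largest diagonal entry is $\sigma^2$. Write $\mathbf f=A\theta$, where $A$ has full column rank $d$ and $\theta\sim\gamma$. Define $a_{ic}$ by $a_{ic}^{\mathrm T}\theta=f_i^c-f_i^{c_i}$.

The multinomial logistic likelihood is $e^{-U}$, with

$$U(\theta)=\sum_{i=1}^n\log\Big(1+\sum_{c\ne c_i}\exp a_{ic}^{\mathrm T}\theta\Big).\tag{1}$$

For the threshold likelihood, $U$ is zero on the cone where every $a_{ic}^{\mathrm T}\theta\le0$ and is infinite elsewhere. The multinomial probit model is the threshold model with covariance $K+I$ (Chai, 2012, Section 8). In each case, our subject is

$$F=-\log p(\mathbf y)=-\log\int e^{-U}\,\mathrm d\gamma .$$

We call $U:\mathbb R^d\to[0,\infty]$ *admissible* if it is convex and lower semi-continuous, $F$ is finite, and

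$$U(a\theta)\le aU(\theta)\qquad\text{for all }a\ge1.\tag{2}$$

The threshold likelihood is admissible when $p(\mathbf y)>0$. The function (1) is admissible because $1+\sum_ce^{az_c}\le(1+\sum_ce^{z_c})^a$. It also satisfies

$$F\ge\log2,\qquad \mathbb E\,U(x+\sqrt s\,\xi)\le U(x)+\tfrac s4\operatorname{tr}K .\tag{3}$$

The first inequality holds because the logistic function of a centred Gaussian variable has mean $1/2$. The second holds because the Hessian of log-sum-exp is at most $I/2$.

Let $\pi\propto e^{-U}\gamma$ be the posterior and $m$ its mean. Every distribution $\rho$ gives the variational bound

$$F\le\mathbb E_\rho U+\mathrm{KL}(\rho\,\|\,\gamma),\tag{4}$$

with equality at $\pi$. In particular,

$$F=\mathbb E_\pi U+\mathrm{KL}(\pi\,\|\,\gamma)=\mathbb E_\pi U+\tfrac12|m|^2+\mathrm{KL}(\pi\,\|\,\mathcal N(m,I)).\tag{5}$$

Each term in (5) is non-negative and hence at most $F$.

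### 2.2 Worst Case of the Gaussian Bound

Let $F_{\mathrm G}$ be the infimum of the right side of (4) over Gaussian $\rho$. This is $-\log Z_B^*$ in the notation of Chai (2012). The following theorem is proved in Appendix C.

**Theorem 1** *Consider the multinomial logit model, and let $\Lambda=3+\log(nC(1+\sigma))$.*

*(a) There is a universal constant $\kappa$ such that, for every $K$ and all labels,*

$$F\le F_{\mathrm G}\le\kappa\,\frac{\Lambda}{\log\Lambda}\,F .$$

*(b) There are models with $n\to\infty$, $C=2$, $\sigma\le\log n$ and independent, identically distributed latent functions for which*

$$F\le(1+o(1))\log\log n,\qquad F_{\mathrm G}\ge(\tfrac1{12}-o(1))\log n .$$

*Hence the order $\Lambda/\log\Lambda$ cannot be improved.*

Part (b) also applies to every relaxation of the Gaussian bound, including the bound $Z_h$ of Chai (2012) and its sparse version.

**Remark 2** *The Gaussian that proves part (a) differs from the prior only on a subspace of dimension $O(\Lambda^{1/4}F)$. It is therefore a sparse approximation of the form used by Titsias (2009), with that many linear functionals as inducing variables.*

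## 3. A Multi-scale Bound

To improve on Theorem 1, we need non-Gaussian distributions whose divergence from the prior can be controlled.

### 3.1 Two Bounds on the Divergence

The first lemma bounds the divergence by the cost of steering a sequence of Gaussian increments. The second shows that every distribution can be produced from such increments at a comparable cost. Both are discrete forms of known representations of entropy; see Section 6.

**Lemma 3** *Let $v_t>0$ have finite sum $\nu$, and let $(h_t)$ be adapted with $\sum_t\mathbb E|h_t|^2/v_t<\infty$. Then the law $\rho$ of $\sum_t(h_t+\sqrt{v_t}\,\xi_t)$ satisfies*

$$\mathrm{KL}(\rho\,\|\,\mathcal N(0,\nu I))\le\sum_t\frac{\mathbb E|h_t|^2}{2v_t}.$$

**Proof** The series converges in $L^2$ by the Cauchy–Schwarz inequality. Given the earlier summands, the $t$th summand is a mixture of the laws $\mathcal N(h_t,v_tI)$. By convexity, its expected divergence from $\mathcal N(0,v_tI)$ is at most $\mathbb E|h_t|^2/(2v_t)$. The chain rule and data processing give the bound for each partial sum, and lower semi-continuity gives it for the limit. ■

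**Lemma 4** *Let $u_t>0$ be summable, and let $r_t=\sum_{s\ge t}u_s$. Let $\rho$ have mean $\mu$ and finite divergence from $\mathcal N(0,r_0I)$. Then there are functions $\delta_t$ of $\xi_0,\dots,\xi_t$ with $\mathbb E[\delta_t\mid\xi_{<t}]=0$ such that*

$$\mu+\sum_t(\sqrt{u_t}\,\xi_t+\delta_t)\sim\rho,\qquad \frac{|\mu|^2}{2r_0}+\sum_t\frac{\mathbb E|\delta_t|^2}{2r_t}\le\mathrm{KL}(\rho\,\|\,\mathcal N(0,r_0I)).$$

**Proof** Let $\mathbb P$ be the law of independent $Z_t\sim\mathcal N(0,u_tI)$. Reweight $\mathbb P$ by the density of $\rho$ relative to $\mathcal N(0,r_0I)$, evaluated at $\sum_tZ_t$, and call the result $\mathbb Q$. Under $\mathbb Q$ the sum has law $\rho$, and $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$ equals the divergence in the lemma.

Generate a draw from $\mathbb Q$ one term at a time, applying Talagrand's inequality (Appendix A) to each conditional law. This gives $Z_s=\sqrt{u_s}\,\xi_s+H_s$, where $H_s$ is a function of $\xi_0,\dots,\xi_s$. By the chain rule,

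$$\sum_s\frac{\mathbb E|H_s|^2}{2u_s}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P).$$

For $t\le s$, put $H_{s,t}=\mathbb E[H_s\mid\xi_{\le t}]-\mathbb E[H_s\mid\xi_{<t}]$, and put $\delta_t=\sum_{s\ge t}H_{s,t}$. The series $\sum_sH_s$ converges in $L^2$, and $\mu+\sum_t\delta_t$ is its martingale decomposition. The Cauchy–Schwarz inequality gives

$$\frac{|\mu|^2}{r_0}\le\sum_s\frac{|\mathbb EH_s|^2}{u_s},\qquad\frac{|\delta_t|^2}{r_t}\le\sum_{s\ge t}\frac{|H_{s,t}|^2}{u_s}.$$

Take expectations, sum over $t$, and use $\mathbb E|H_s|^2=|\mathbb EH_s|^2+\sum_{t\le s}\mathbb E|H_{s,t}|^2$. ■

### 3.2 A Concave Bound with Factor 12

For $\mu\in\mathbb R^d$, define

$$\Phi(\mu)=\frac92|\mu|^2+\sum_{t=0}^\infty\mathbb E\min_x\Big\{\Big(\frac23\Big)^tU(x)+\frac92\,4^t\,\big|x-\mu-2^{-t}\xi\big|^2\Big\}.\tag{6}$$

Each inner minimum is a posterior mode problem with a tempered likelihood and a displaced, rescaled prior. Partial minimization preserves convexity, so $-\Phi$ is concave.

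**Theorem 5** *For every admissible $U$, we have $F\le\inf_\mu\Phi(\mu)\le12F$.*

**Proof** For the first inequality, suppose $\Phi(\mu)<\infty$. Let $x_t$ be the minimizer of the $t$th problem for the draw $\xi_t$, and let $e_t=x_t-\mu-2^{-t}\xi_t$. Then

$$\theta=\sum_t(2/3)^tx_t=3\mu+\sum_t3^{-t}\xi_t+\sum_t(2/3)^te_t .$$

Apply Lemma 3 with $v_t=9^{-t}$, $h_0=3\mu$ and $h_{t+1}=(2/3)^te_t$, so that $\nu=9/8$. The divergence of the law of $\theta/\sqrt\nu$ from $\gamma$ is at most $\frac92|\mu|^2+\frac92\sum_t4^t\mathbb E|e_t|^2$.

The vector $\theta/3$ is a convex combination of the $x_t$, and $\theta/\sqrt\nu=\sqrt8\,(\theta/3)$. By (2) and $\sqrt8\le3$, we have $U(\theta/\sqrt\nu)\le\sum_t(2/3)^tU(x_t)$. Now (4) gives $F\le\Phi(\mu)$.

For the second inequality, let $X$ be a posterior draw multiplied by $2/\sqrt3$, and let $\mu$ be its mean. Represent $X$ by Lemma 4 with $u_t=4^{-t}$, so that $r_t=\frac434^{-t}$. Then

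$$|\mu|^2+\sum_t4^t\,\mathbb E|\delta_t|^2\le\tfrac83\,\mathrm{KL}(\pi\,\|\,\gamma).$$

In the $t$th problem, try $x=\mathbb E[X\mid\xi_t]=\mu+2^{-t}\xi_t+\mathbb E[\delta_t\mid\xi_t]$. Jensen's inequality and (2) give $\mathbb E\,U(x)\le(2/\sqrt3)\,\mathbb E_\pi U$. Therefore

$$\Phi(\mu)\le12\,\mathrm{KL}(\pi\,\|\,\gamma)+2\sqrt3\,\mathbb E_\pi U\le12F.\qquad■$$

### 3.3 Orthant Probabilities

For the threshold likelihood, $p(\mathbf y)$ is the mass of an orthant under a centred Gaussian. Every such mass equals $\gamma(S)$ for a closed convex cone $S$. Applying Theorem 5 with $U$ zero on $S$ and infinite elsewhere gives the following formula.

**Corollary 6** *Let $S$ be a closed convex cone in any dimension, with $\gamma(S)>0$, and let*

$$D(S)=\inf_\mu\Big\{|\mu|^2+\sum_{t=0}^\infty\mathbb E\,\mathrm{dist}^2(\xi+2^t\mu,\,S)\Big\}.$$

*Then $\frac38D(S)\le-\log\gamma(S)\le\frac92D(S)$.*

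One scale would not be enough. At $\mu=0$, each term is the statistical dimension of the polar cone (Amelunxen et al., 2014) and is at most $d$. In contrast, $-\log\gamma(S)$ is arbitrarily large for thin cones.

## 4. Arbitrarily Tight Bounds

The bound (6) loses a constant because its scales are coarse and are treated separately. We now use finer scales and treat long runs of them jointly. Fix an integer $k\ge5$, and put

$$\varepsilon=1/k,\qquad\beta=1-\varepsilon,\qquad r_t=\beta^t,\qquad u_t=\varepsilon\beta^t,\qquad B=5k .$$

Thus $r_t=\sum_{s\ge t}u_s$ and $r_0=1$.

### 4.1 Tree Programs

A *window* is an interval of integers $I=[s,e)$. Put $\lambda_t=u_t$ for $t\in I$ and $\lambda_e=r_e$. Let $\phi\ge0$ be convex, lower semi-continuous and finite somewhere. Define random convex functions by

$$W_e=M_{\lambda_e}\phi,\qquad W_t=M_{\lambda_t}\Big[\frac1B\sum_{b=1}^BW_{t+1}^b(\,\cdot+\sqrt{u_t}\,\xi^b)\Big],\tag{7}$$

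where the $W_{t+1}^b$ are independent copies of $W_{t+1}$. We write $W[\phi;I]=W_s$.

The recursion unfolds into one minimization on a $B$-ary tree of depth $e-s$. Let node $v$ have depth $|v|$ and parent $v^-$. Then

$$W[\phi;I](x)=\min_{(x_v)}\Big\{\sum_v\frac{|x_v-x_{v^-}-\eta_v|^2}{2B^{|v|}\lambda_{s+|v|}}+\frac1{B^{e-s}}\sum_{\text{leaves }v}\phi(x_v)\Big\}.\tag{8}$$

At the root, $x_{v^-}=x$ and $\eta_v=0$. At every other node, $\eta_v=\sqrt{u_{s+|v|-1}}\,\xi_v$. We call each $x_v$ a *replica*.

The minimizer of (8) sees all the noise in advance, whereas Lemma 3 needs adapted shifts. To compare the two, call an adapted square-integrable sequence $h_s,\dots,h_e$ a *control*, where the noise is $(\xi_t)_{t\in I}$. Its cost and its end point from $x$ are

$$\mathcal C=\sum_{t=s}^e\frac{\mathbb E|h_t|^2}{2\lambda_t},\qquad X=x+\sum_{t=s}^eh_t+\sum_{t\in I}\sqrt{u_t}\,\xi_t .$$

The next lemma is proved in Appendix B.1. It shows that seeing the noise saves only a fraction $\varepsilon$ of the cost, in any dimension.

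**Lemma 7** *Let $W=W[\phi;I]$ and $x\in\mathbb R^d$.*

*(a) Every control satisfies $\mathbb EW(x)\le\mathcal C+\mathbb E\phi(X)$.*

*(b) Some control satisfies $\beta\,\mathcal C+\mathbb E\phi(X)\le\mathbb EW(x)$.*

*(c) The quantity $\sqrt{W(x)}$ is a Lipschitz function of $(\xi_v)$ with constant $\sqrt{\varepsilon/8}$.*

### 4.2 The Full Program

A single tree covering all the scales would grow with the problem, so we use overlapping windows of bounded length. Let $\ell$ be the least integer with $\beta^\ell\le\varepsilon^3/2$, and let $T=k\ell$. For an offset $\tau\in\{0,\dots,T-1\}$, define

$$I_0=[0,\ \tau+\ell),\qquad I_j=[\tau+(j-1)T,\ \tau+jT+\ell)\quad(j\ge1).$$

Window $j$ receives the share $w_j=\beta\varepsilon^j$ of the log-likelihood. These shares sum to one. With independent trees, put

$$P_j=W[w_jU;I_j],\qquad G(\mu)=\sum_{j=1}^JP_j(\mu)+\varepsilon^{J+1}U(\mu).$$

We allow $J=\infty$, in which case the last term is absent. Let $\bar G$ be the average of $R=k^3$ independent copies of $G$. Using independent noise for each offset, define

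$$\Psi_\tau=P_0(0)+\min_\mu\big\{2\varepsilon|\mu|^2+\bar G(\mu)\big\},\qquad\Psi=\frac1T\sum_{\tau=0}^{T-1}\Psi_\tau .\tag{9}$$

Once the noise is drawn, $\Psi$ is the value of one convex program. Its objective consists of squared distances and weighted copies of $U$.

**Theorem 8** *Let $U$ be admissible and $J=\infty$, or let $U$ be given by (1) and $J=2+\lceil\log(1+\operatorname{tr}K)\rceil$. Then*

$$(1-3\varepsilon)\,F\le\mathbb E\Psi\le(1+4\varepsilon)\,F .\tag{10}$$

*In the second case, the number of replicas is at most*

$$\exp\big(O(\varepsilon^{-2}\log^2(1/\varepsilon))\big)\,\log(2+\operatorname{tr}K),$$

*and $|\sqrt\Psi-\sqrt{\mathbb E\Psi}|\le\varepsilon$ with probability at least $1-2e^{-1/\varepsilon}$.*

Thus $-\mathbb E\Psi/(1-3\varepsilon)$ is a lower bound on $\log p(\mathbf y)$, and $-\mathbb E\Psi/(1+4\varepsilon)$ is an upper bound. In the logit model $F\ge\log2$, so a single draw of $\Psi$ has relative error $O(\varepsilon)$ with the stated probability.

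The proof is in Appendices B.2 to B.4. The upper bound in (10) conditions the representation of Lemma 4 on one window at a time. The lower bound averages the end points of the windows into one approximate posterior. The difficulty there is that the centre $\mu$ is fitted to the noise, and its penalty is very weak compared with the curvature at the fine scales. We show that it does not overfit by perturbing it with a small multiple of a posterior draw.

**Remark 9** *Property (2) is used only to rescale the prior in Appendix B.3. Without it, and with $J=\infty$, the upper bound in (10) is unchanged. The lower bound becomes $\beta^3F_\tau\le\mathbb E\Psi_\tau+2\varepsilon^2F$, where $F_\tau$ is the value of $F$ under the prior covariance $\nu_\tau K$ for an explicit $\nu_\tau\in[\beta^3,1]$. In this form the result covers every log-concave likelihood that is at most one.*

## 5. Computational Complexity

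For the logit model, the series (6) can be truncated. By (3), its $t$th term is at most $(2/3)^t\{U(\mu)+4^{-t}\operatorname{tr}K/4\}$. Using this expression for all $t\ge t_0$ keeps the bound valid and concave. The proof of Theorem 5 then gives the guarantee $12F+6^{-t_0}\operatorname{tr}K$.

An unbiased estimate of the truncated bound therefore needs $O(\log(2+\operatorname{tr}K))$ posterior modes. No variational covariance or determinant is involved. When the latent functions are independent under the prior, a Newton step for a mode costs $O(Cn^3)$ (Williams and Barber, 1998). An iteration of the non-sparse method of Chai (2012) costs $O(C^3n^3)$.

The replicas in (9) are coupled along a forest, so a Newton step costs $O(C^3n^3)$ per replica by block elimination. An inexact minimization only increases $\Phi$ or $\Psi$, so the lower bounds on $\log p(\mathbf y)$ remain valid. We do not bound the number of Newton steps. The dependence of Theorem 8 on $\varepsilon$ is far too large for direct use.

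## 6. Related Work

Gaussian variational bounds for these models have been studied by Nickisch and Rasmussen (2008), Challis and Barber (2011) and Chai (2012). Katsevich and Rigollet (2024) prove accuracy guarantees when the sample is large relative to the dimension and the posterior is nearly Gaussian. We know of no earlier worst-case ratio over all kernels.

Markov chain methods approximate log-concave integrals in polynomial time (Lovász and Vempala, 2006; Cousins and Vempala, 2018). They achieve a small *additive* error in $\log p(\mathbf y)$, which is stronger than our guarantee, with a number of steps that grows polynomially in the dimension. For orthant probabilities, there are also expectation propagation (Cunningham et al., 2011) and sequential Monte Carlo (Ridgway, 2016). Barvinok (2026) computes Gaussian integrals by interpolation under restrictions on the integrand.

Two-sided estimates are known for related quantities. These include small-ball probabilities under regularity conditions (Kuelbs and Li, 1993), persistence probabilities for classes of stationary processes (Feldheim et al., 2021) and the Wills functional (Mourtada, 2023). Corollary 6 needs no condition on the covariance.

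Randomly perturbed modes have been used for discrete models by Papandreou and Yuille (2011) and Hazan and Jaakkola (2012). For a Gaussian prior, the inequality $\mathbb E(M_1U)(\xi)\le F$ is the dual form of Talagrand's inequality (Bobkov and Götze, 1999; see also Maurey, 1991). It has no converse at a single scale. Theorem 5 obtains one by summing over scales.

Several ingredients of our proofs come from earlier work.

- Lemma 3 is the discrete form of one half of the control representation of entropy (Boué and Dupuis, 1998; Lehec, 2013). Tzen and Raginsky (2019) use that representation for variational inference.
- Lemma 4 is a discrete analogue of an identity for the Föllmer process used by Eldan and Mikulincer (2020).
- The trees are the scenario trees of stochastic programming (Shapiro, 2006). Lemma 7(b) uses the replace-one argument of Bousquet and Elisseeff (2002).
- Appendix B.3 controls overfitting by mutual information, as do Xu and Raginsky (2017). Mixing an optimum with a random feasible point is a device of Blum and Kalai (1999).

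## 7. Conclusion and Discussion

We have determined the worst-case ratio of the Gaussian variational bound for the multinomial logit Gaussian process. We have also shown that convex optimization can do better. A sum of perturbed modes is within a factor of 12 for every kernel, and a program with logarithmically many replicas comes arbitrarily close to the log marginal likelihood.

The results are theoretical, and we report no experiments. On data such as those of Chai (2012), the Gaussian bound is much tighter than the guarantee of Theorem 5. One may always use the larger of the two lower bounds.

Two questions remain. The first is whether the number of replicas can be polynomial in $1/\varepsilon$. The second is whether a deterministic polynomial-time algorithm can achieve a universal factor. Our bounds are Gaussian expectations, and we evaluate them by sampling.

## Appendix A. Mathematical Preliminaries

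We use the chain rule, data processing, convexity and joint weak lower semi-continuity of the Kullback–Leibler divergence, together with the following results.

**Talagrand's inequality** (Talagrand, 1996). Let $Z\sim\mathcal N(0,uI)$, and let $S$ be the triangular (Knothe–Rosenblatt) map for which $S(Z)\sim\rho$. Then $\mathbb E|S(Z)-Z|^2\le2u\,\mathrm{KL}(\rho\,\|\,\mathcal N(0,uI))$. The map is built from conditional distribution functions, so it depends measurably on any parameters of $\rho$.

**Gaussian concentration** (Boucheron et al., 2013). If $g$ is Lipschitz with constant $a$, then $\operatorname{Var}g(\xi)\le\mathbb E|\nabla g(\xi)|^2\le a^2$ and $\Pr(|g(\xi)-\mathbb Eg(\xi)|>s)\le2e^{-s^2/(2a^2)}$.

**Log-concave perturbations** (Prékopa, 1973; Caffarelli, 2000). Suppose $\rho$ has a log-concave density relative to $\gamma$.  Then its marginal along any unit vector is the law of $g(N)$, where $N$ is standard normal and $g$ is non-decreasing and 1-Lipschitz.

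**Moreau envelopes.** Let $\phi\ge0$ be convex, lower semi-continuous and finite somewhere. Then $M_\lambda\phi$ is convex and differentiable, and it grows at most quadratically. Its gradient is $-h/\lambda$, where $h$ is the minimizing shift.

## Appendix B. The Tree Program

This appendix proves Lemma 7 and Theorem 8. We repeatedly use

$$|x+y|^2\le|x|^2/\beta+|y|^2/\varepsilon .\tag{11}$$

### B.1 Proof of Lemma 7

For (a), fix the auxiliary randomness and run the control along every path of the tree. Paths with a common prefix have the same shifts on that prefix, so this defines a candidate $(x_v)$ in (8). Its expected objective is $\mathcal C+\mathbb E\phi(X)$.

For (b), start at $x_s=x$. At step $t$, draw a fresh copy of $W_t$, and let $h_t$ be its minimizing shift at $x_t$ in (7). For $t<e$, set $x_{t+1}=x_t+h_t+\sqrt{u_t}\,\xi_t$. This is a control. All the expectations below are finite by quadratic growth.

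Fix $t<e$ and condition on $x_t$. The shift $h=h_t$ minimizes

$$\frac{|h|^2}{2u_t}+\frac1B\sum_{b=1}^B\psi_b(h),\qquad\psi_b(h)=W_{t+1}^b(x_t+h+\sqrt{u_t}\,\xi^b).$$

Define $\psi_0$ in the same way from $\xi_t$ and the copy of $W_{t+1}$ used at the next step. The functions $\psi_0,\dots,\psi_B$ are independent and identically distributed. Let $h'$ be the minimizer when $\psi_0$ replaces $\psi_1$, and let

$$\Delta=\psi_0(h)-\psi_0(h')+\psi_1(h')-\psi_1(h).$$

Adding the strong convexity inequalities for the two objectives gives $|h-h'|^2\le u_t\Delta/B$. Convexity gives $\Delta\le\Gamma|h-h'|$, where $\Gamma=|\nabla\psi_0(h)|+|\nabla\psi_1(h')|$. Hence $\Delta\le u_t\Gamma^2/B$. By the symmetry between $\psi_0$ and $\psi_1$,

$$\mathbb E\psi_0(h)-\mathbb E\psi_1(h)=\tfrac12\mathbb E\Delta\le\frac{2u_t}B\,\mathbb E|\nabla\psi_0(h)|^2 .$$

Now $\psi_0(h)=W_{t+1}(x_{t+1})$ and $\nabla\psi_0(h)=-h_{t+1}/\lambda_{t+1}$. Moreover, $\mathbb E\psi_b(h)$ is the same for all $b\ge1$. Since $u_t\le\lambda_{t+1}/\beta$ and $4/(B\beta)\le\varepsilon$, we obtain

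$$\frac{\mathbb E|h_t|^2}{2\lambda_t}+\mathbb EW_{t+1}(x_{t+1})\le\mathbb EW_t(x_t)+\varepsilon\,\frac{\mathbb E|h_{t+1}|^2}{2\lambda_{t+1}} .$$

Sum over $t\in I$, and use $W_e(x_e)=|h_e|^2/(2\lambda_e)+\phi(X)$. The result is $\mathcal C+\mathbb E\phi(X)\le\mathbb EW(x)+\varepsilon\,\mathcal C$.

For (c), fix the replicas. The square root of the objective in (8) is a Euclidean norm in which each $\xi_v$ enters one block affinely. The square of its coefficient is at most $1/(2B\beta)\le\varepsilon/8$. Minimizing over the replicas preserves the Lipschitz constant. ■

### B.2 Upper Bound in Theorem 8

By Lemma 4, write a posterior draw as $\Theta=m+\sum_t(\sqrt{u_t}\,\xi_t+\delta_t)$. This representation does not depend on $\tau$.

Fix a window $I_j=[s,e)$, and put $\bar\delta_i=\mathbb E[\delta_i\mid\xi_s,\dots,\xi_i]$ for $i\in I_j$. These are martingale differences. For $j=0$, start at $x=0$ and put $p=m$. For $j\ge1$, start at $x=m$ and put $p=0$. Use the control

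$$h_t=\lambda_t\Big(p+\sum_{s\le i<t}\frac{\bar\delta_i}{r_{i+1}}\Big),\qquad s\le t\le e .$$

Since $\sum_{t=i}^e\lambda_t=r_i$ and $r_0=1$, its end point is

$$X=m+\sum_{i\in I_j}(\sqrt{u_i}\,\xi_i+\bar\delta_i)=\mathbb E\big[\Theta\mid(\xi_i)_{i\in I_j}\big].$$

By orthogonality, its cost is $\frac12|p|^2+\sum_{i\in I_j}\mathbb E|\bar\delta_i|^2/(2r_{i+1})$. Lemma 7(a) and Jensen's inequality give

$$\mathbb EP_j(x)\le w_j\,\mathbb E_\pi U+\tfrac12|p|^2+\frac1\beta\sum_{i\in I_j}\frac{\mathbb E|\delta_i|^2}{2r_i}.$$

Each index $i$ lies in at most two windows, and it lies in two for at most $\ell=\varepsilon T$ of the offsets. Also, $\sum_{j>J}w_j=\varepsilon^{J+1}$ and $U(m)\le\mathbb E_\pi U$. Taking $\mu=m$ in (9) and averaging over $\tau$ gives

$$\mathbb E\Psi\le\mathbb E_\pi U+(1+4\varepsilon)\frac{|m|^2}2+\frac{1+\varepsilon}\beta\sum_i\frac{\mathbb E|\delta_i|^2}{2r_i}\le(1+4\varepsilon)F .$$

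The last step uses Lemma 4, Equation 5 and $(1+\varepsilon)/\beta\le1+4\varepsilon$.

### B.3 Lower Bound in Theorem 8

Fix $\tau$. Let $\tilde U(x)=U(\beta x)$. Define $\tilde G$ in the same way as $\bar G$, with the same noise but with $\tilde U$ in place of $U$. For a fixed $z$, let $g(z)=\mathbb E\tilde G(z)$. The function $g$ is convex and lower semi-continuous.

**A fixed centre.** We first show that every $z$ satisfies

$$\beta^2F\le\tfrac\varepsilon2|z|^2+\mathbb EP_0(0)+g(z)+\tfrac12\varepsilon^3F .\tag{12}$$

We may assume that $g(z)$ is finite. Run the control of Lemma 7(b) independently in each window. Window $0$ starts at $0$ and has $\phi_0=w_0U$. Window $j\ge1$ starts at $z$ and has $\phi_j=w_j\tilde U$. If $J$ is finite, use the zero control for $j>J$. Denote the costs and end points by $\mathcal C_j$ and $X_j$. Then

$$\sum_j\big(\beta\,\mathcal C_j+\mathbb E\phi_j(X_j)\big)\le\mathbb EP_0(0)+g(z)+\tfrac12\varepsilon^3F .\tag{13}$$

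The last term is needed only for finite $J$. By (3), the windows $j>J$ contribute at most $\varepsilon^{J+1}\{\tilde U(z)+\operatorname{tr}K/4\}$, and $\varepsilon^{J+1}\operatorname{tr}K\le\varepsilon^3\le2\varepsilon^3F$.

Put $\alpha_0=w_0=\beta$ and $\alpha_j=\beta w_j$ for $j\ge1$. Let $\theta=\sum_j\alpha_jX_j$. By convexity,

$$U(\theta)\le\sum_j\phi_j(X_j).\tag{14}$$

To bound the divergence, let $s_j=\sum_{t\in I_j}u_t$, and let $e_j=\tau+jT+\ell$ be the end of window $j$. Put

$$b_0=\sum_{j\ge1}\alpha_jz=\beta\varepsilon z,\qquad b_{j+1}=\alpha_jh_{j,e_j}.$$

Spreading the shift $b_j$ over window $j$ gives

$$\theta=\sum_j\sum_{t\in I_j}\Big(\alpha_jh_{j,t}+\frac{u_t}{s_j}b_j+\alpha_j\sqrt{u_t}\,\xi_{j,t}\Big).$$

These shifts are adapted when the steps are ordered first by window and then by $t$. The total noise variance is $\nu_\tau=\sum_j\alpha_j^2s_j$. It lies in $[\beta^3,1]$ because $s_0\ge\beta$. By Lemma 3 and (11), the divergence of the law of $\theta$ from $\mathcal N(0,\nu_\tau I)$ is at most

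$$\sum_j\Big(\frac1\beta\sum_{t\in I_j}\frac{\mathbb E|h_{j,t}|^2}{2u_t}+\frac{\mathbb E|b_j|^2}{2\varepsilon\alpha_j^2s_j}\Big).$$

The term with $b_0$ is at most $\varepsilon|z|^2/(2\beta)$. For the other $b_j$, the overlap between windows gives

$$\varepsilon\,(\alpha_{j+1}/\alpha_j)^2s_{j+1}\ge\varepsilon^3\beta^3\,\beta^{\tau+jT}\ge r_{e_j},$$

because $\beta^\ell\le\varepsilon^3/2\le\varepsilon^3\beta^3$. So the term with $b_{j+1}$ is at most the last term of $\mathcal C_j$. The whole divergence is therefore at most $\beta^{-1}\{\frac\varepsilon2|z|^2+\sum_j\mathcal C_j\}$.

Apply (4) to the law of $\theta/\sqrt{\nu_\tau}$. By (2), we have $U(\theta/\sqrt{\nu_\tau})\le\beta^{-2}U(\theta)$. Together with (13) and (14), this proves (12).

**The fitted centre.** Let $\omega$ collect the noise in $\bar G$, and let $\hat\mu(\omega)$ be the minimizer in (9). It is square integrable by Appendix B.2. Draw $\Theta\sim\pi$ independently of $\omega$, and put

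$$Z=\hat\mu+(\varepsilon/\beta)\,\Theta .$$

Convexity gives $\tilde U(x+\varepsilon\Theta/\beta)\le U(x)+\varepsilon U(\Theta)$ for every $x$. Translate all the replicas that attain $\bar G(\hat\mu)$ by $\varepsilon\Theta/\beta$. The squared distances do not change, and the copies of $U$ have total weight $\varepsilon$. Hence

$$\mathbb E\tilde G(Z)\le\mathbb E\bar G(\hat\mu)+\varepsilon^2F .\tag{15}$$

Let $\mathcal I$ be the mutual information between $Z$ and $\omega$. It is at most the expected divergence of the conditional law of $Z$ from any fixed law. Choose that law to be $\mathcal N(\varepsilon m/\beta,(\varepsilon/\beta)^2I)$. Since $\Theta$ has mean $m$,

$$\mathcal I\le\mathrm{KL}(\pi\,\|\,\mathcal N(m,I))+\frac{\beta^2\,\mathbb E|\hat\mu|^2}{2\varepsilon^2}\le F+\frac{\mathbb E|\hat\mu|^2}{2\varepsilon^2}.\tag{16}$$

Apply Talagrand's inequality to the law of $\omega$ given $Z$. This gives standard Gaussian noise $\omega'$ that is independent of $Z$ and satisfies $\mathbb E|\omega-\omega'|^2\le2\mathcal I$.

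The trees use disjoint noise. By Lemma 7(c), $\sqrt{\tilde G(z)}$ is therefore Lipschitz in $\omega$ with constant $\sqrt{\varepsilon/(8R)}$, uniformly in $z$. Evaluating $\tilde G(Z)$ with $\omega'$ and using (11) gives

$$\mathbb E\,g(Z)\le\frac1\beta\,\mathbb E\tilde G(Z)+\frac{\mathcal I}{4R}.\tag{17}$$

If $J=\infty$, apply this argument to finitely many windows and pass to the limit by monotone convergence.

Let $z=\mathbb EZ$. Jensen's inequality, (15) to (17) and $R=\varepsilon^{-3}$ give

$$\beta g(z)\le\mathbb E\bar G(\hat\mu)+\tfrac\varepsilon8\mathbb E|\hat\mu|^2+(\varepsilon^2+\tfrac14\varepsilon^3)F .$$

Since $|m|^2\le2F$ and $\beta\ge4/5$, we also have $\frac\varepsilon2|z|^2\le\varepsilon\,\mathbb E|\hat\mu|^2+4\varepsilon^3F$. Multiply (12) by $\beta$ and substitute these two bounds:

$$\beta^3F\le\mathbb E\Psi_\tau+(\varepsilon^2+5\varepsilon^3)F\le\mathbb E\Psi_\tau+2\varepsilon^2F .$$

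Finally, $\beta^3-2\varepsilon^2\ge1-3\varepsilon$. Averaging over $\tau$ proves the lower bound in (10).

### B.4 Size and Concentration

We have $k\le\ell\le1+k\log(2k^3)$. There are $T(1+RJ)$ trees, each with at most $2B^{T+\ell}$ nodes, and there are $T$ centres. This gives the stated number of replicas.

By Lemma 7(c), $\sqrt\Psi$ is Lipschitz in the noise. The square of its constant is at most $\varepsilon/(8T)\le\varepsilon^3/8$. Hence $|\sqrt\Psi-\mathbb E\sqrt\Psi|\le\varepsilon/2$ with probability at least $1-2e^{-1/\varepsilon}$. The variance bound gives $0\le\sqrt{\mathbb E\Psi}-\mathbb E\sqrt\Psi\le\sqrt{\varepsilon^3/8}\le\varepsilon/2$. This completes the proof of Theorem 8. ■

## Appendix C. The Gaussian Bound

This appendix proves Theorem 1 and Remark 2.

### C.1 Upper Bound on the Ratio

The argument uses only $nC\sigma\le e^\Lambda$, so we may assume that $\Lambda$ exceeds any fixed constant. Let $\delta=\Lambda^{-1/4}$, and define $\zeta$ by $\Pr(N\ge\zeta+1)=2\delta$ for a standard normal $N$. Then $\zeta^2\sim\frac12\log\Lambda$. Write $H(V)=\mathrm{KL}(\mathcal N(0,V)\,\|\,\gamma)$.

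**Choice of covariance.** For $V\succ0$, let

$$Q(V)=\sup_h\Big\{-\log\int e^{-U(\theta)+h^{\mathrm T}(\theta-m)}\,\mathcal N(\mathrm d\theta;m,V)\Big\}.$$

The integral tends to infinity with $|h|$, so the supremum is attained. At the maximizer, the normalized integrand is a distribution with mean $m$. By the Gibbs variational principle, this distribution minimizes $\mathbb E_\rho U+\mathrm{KL}(\rho\,\|\,\mathcal N(m,V))$ among all $\rho$ with mean $m$, and the minimum is $Q(V)$.

The function $Q$ is non-negative and lower semi-continuous, and $H$ has compact sublevel sets. Hence $Q+\delta H$ has a minimizer $V$. Let $\rho$ be the associated distribution. Equation 5 gives $Q(I)\le F$, so

$$\mathbb E_\rho U\le F,\qquad H(V)\le F/\delta .$$

With $\rho$ fixed, $V$ also minimizes $\mathrm{KL}(\rho\,\|\,\mathcal N(m,V))+\delta H(V)$. Setting the gradient to zero gives

$$\operatorname{Cov}\rho=(1-\delta)V+\delta V^2\succeq(1-\delta)V .$$

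**Tails of the marginals.** For $a\ne0$, let $Y=a^{\mathrm T}(\theta-m)/\sqrt{a^{\mathrm T}Va}$ under $\rho$. The density of $\rho$ relative to $\mathcal N(m,V)$ is log-concave, so we may write $Y=g(N)$ with $0\le g'\le1$. Gaussian integration by parts and the variance bound in Appendix A give

$$\mathbb E[NY]=\mathbb Eg'(N)\ge\mathbb Eg'(N)^2\ge\mathbb EY^2 .$$

Thus $\mathbb E(Y-N)^2\le1-\mathbb EY^2\le\delta$, and

$$\Pr(Y\ge\zeta)\ge\Pr(N\ge\zeta+1)-\delta=\delta .\tag{18}$$

Fix a datum $i$, and let $U_i$ be its term in (1). For $c\ne c_i$, put $z_c=a_{ic}^{\mathrm T}m$ and $s_c=\sqrt{a_{ic}^{\mathrm T}Va_{ic}}$. Let $L(z)=\log(1+\sum_ce^{z_c})$ and $M=\max_c(z_c+\zeta s_c)$. Jensen's inequality gives $L(z)\le\mathbb E_\rho U_i$, and (18) gives $\delta\log(1+e^M)\le\mathbb E_\rho U_i$. Therefore

$$L(2z+\zeta s)\le\log\Big(1+e^M\sum_ce^{z_c}\Big)\le\log(1+e^M)+L(z)\le\frac2\delta\,\mathbb E_\rho U_i .\tag{19}$$

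**The Gaussian.** Obtain $V'$ from $V$ by replacing every eigenvalue that is at least $1/2$ by one. Then $V'\preceq I$, $V'\preceq2V$ and $H(V')\le H(V)$. Let $b=2\sqrt\Lambda/\zeta\ge1$ and $q=\mathcal N(2bm,V')$. Since $|a_{ic}|\le2\sigma$, under $q$ we have

$$a_{ic}^{\mathrm T}\theta\le b(2z_c+\zeta s_c)+2\sigma\,(N_c-\sqrt{2\Lambda})_+ ,$$

where each $N_c$ is standard normal. The function $L$ is increasing and 1-Lipschitz in each coordinate, and $L(bz)\le bL(z)$. Also, $\mathbb E(N_c-\sqrt{2\Lambda})_+\le e^{-\Lambda}$. Summing (19) over the data gives

$$\mathbb E_qU\le2bF/\delta+2nC\sigma e^{-\Lambda}\le2bF/\delta+2 .$$

Moreover, $\mathrm{KL}(q\,\|\,\gamma)=2b^2|m|^2+H(V')\le4b^2F+F/\delta$. Using $F\ge\log2$, we conclude that

$$F_{\mathrm G}\le\Big(\frac{16\Lambda}{\zeta^2}+\frac{4\Lambda^{3/4}}\zeta+\Lambda^{1/4}+3\Big)F=O\Big(\frac\Lambda{\log\Lambda}\Big)F .$$

This proves part (a). Each eigenvalue below $1/2$ contributes more than $1/11$ to $H(V)$, so there are at most $11F/\delta$ of them. Their eigenvectors and $m$ span the subspace in Remark 2.

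### C.2 Lower Bound on the Ratio

Take $k$ distinct inputs, and observe each of them $\lceil e^k\rceil$ times, always in the first of two classes. Then $\log n\sim k$. Give each latent function variance $\sigma^2=k^2$ and correlation $1/2$ between distinct inputs. The differences $f^1-f^2$ at the $k$ inputs have the law of $k(\vartheta_0-\vartheta_i)$, $i=1,\dots,k$, where $\vartheta_0,\dots,\vartheta_k$ are independent standard normal variables.

Consider the event that $\max_{i\ge1}\vartheta_i\le\sqrt{2\log k}$ and $\vartheta_0\ge\sqrt{2\log k}+2$. It has probability $k^{-1-o(1)}$, and on it $U\le ne^{-2k}\le1$. Hence $F\le(1+o(1))\log k$.

Any Gaussian approximation induces a Gaussian law on the $k$ differences. Extend this law to $\vartheta$ by the conditional prior, and call the result $q$. This preserves the expectation of $U$ and does not increase the divergence. Suppose that $\mathrm{KL}(q\,\|\,\gamma)\le k/12$.

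Let $v_i$ be the variance of $\vartheta_i$ given $\vartheta_0,\dots,\vartheta_{i-1}$ under $q$. The chain rule gives $\mathrm{KL}(q\,\|\,\gamma)\ge\frac12\sum_{i\ge1}(v_i-1-\log v_i)$. Hence some $v_i$ is at least $1/2$, and $\vartheta_i-\vartheta_0$ has variance at least $1/2$.

The mean of $q$ has squared norm at most $k/6$, so the mean of $\vartheta_i-\vartheta_0$ is at least $-\sqrt{k/3}$. The observations at input $i$ alone now give

$$\mathbb E_qU\ge e^k(\log2)\Pr\big(N\ge\sqrt{2k/3}\big)=e^{(2/3-o(1))k}.$$

For large $k$, every Gaussian therefore has objective at least $k/12$. This proves part (b). ■
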